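# Bucket Brigade Adaptation Can Oscillate Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Westerdale proved that the bucket brigade estimates state values correctly when the transition probabilities are held fixed. Here the estimates drive adaptation. This is the tabular on-policy actor-critic method, with an adaptation step $\alpha$ times the cash step. We treat the usual gradient plans, with action probabilities clipped away from 0 and 1. For every such plan and every $\alpha>0$, there is a strongly connected chain on which the averaged system oscillates forever from an open set of starting positions. Its payoff stays near the midpoint between the best and worst allowed policies. The sampled algorithm does the same with high probability when its steps are small and square summable. On a class of $N$-state rings, the largest safe rate has order $N^{-2}$.

## More Detailed Abstract

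Each state has its own cash balance, two actions, and its own policy parameter. There is no function approximation, and all updates are made along the trajectory that the current policy generates. We prove four theorems. The first three concern clipped plans.

1. On each fixed chain there is an explicit rate below which the averaged system, using exact excess payoffs, reaches the best allowed payoff from every start. On the rings of speed $\frac12$ defined below, with payoffs in $[-1,1]$, a small constant times $N^{-2}$ is enough.
2. For large $N$ divisible by a suitable integer, a large constant times $N^{-2}$ is too fast for some of those rings. A wave of cash circles the ring forever, and almost half the gap between the best and worst payoffs is lost. Slowing the ring gives an example for every $\alpha>0$, with $N$ independent of $\alpha$. This is the main result.
3. The failure persists in the sampled algorithm, with high probability. It lasts forever for small square summable steps, and exponentially long for a small constant step.
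4. We replace clipping by an entropy bonus and solve the linearized averaged system on a symmetric ring. For large $N$ the only rest point is stable for very slow adaptation, stable for fast adaptation, and unstable in between.

We do not settle the case of a plan with neither clipping nor a restoring force.

# 1 Basic Definitions

## 1.1 Introduction

State values are estimated so that a system can improve its behavior. Westerdale's convergence proof [14] switches that improvement off. He expresses the hope that his conclusions survive when adaptation is slow enough, and leaves this unproved. He also finds that a steady inflow of cash falsifies the value estimates, and he removes that error by using excess payoffs.

We show that his hope is right for each single chain, but that no rate serves for all chains. The cause is his error in a new form. Excess payoffs hold the total cash still, but cash can move from place to place, and moving cash falsifies the estimates too. Adaptation acts on the false estimates, and it can do so in a way that keeps the cash moving.

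The closest positive results concern actor-critic methods. Konda and Borkar [9] and Bhatnagar, Sutton, Ghavamzadeh and Lee [6] analyse projected actors when the ratio of the two step sizes tends to zero. Bhatnagar, Borkar and Guin [5] let it tend to infinity. Olshevsky and Gharesifard [11] and Chen and Zhao [7] allow a fixed ratio chosen to suit the problem. Our Theorem 1 is a small gain argument of their kind. These results do not say whether a tabular method really needs a restriction on the ratio.

The closest negative result is that of Williams and Baird [15]. They make asynchronous policy iteration cycle by choosing the order of the updates adversarially. Other known failures use function approximation [8] or off-policy sampling [1]. Asadi and Littman [2] exhibit unstable behavior caused by multiple fixed points of the Boltzmann operator. Our main example has none of these features, and all its rest points are optimal. We know of no earlier example of this kind.

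## 1.2 Chains with Choices

There are $N$ states, and state $j$ has payoff $m_j$. In state $j$, action $a\in\{0,1\}$ selects the next state using the probability row $P_j^a$. A *policy* gives the probability $q_j$ of action 1 in each state, and so determines a transition matrix $P$. We assume $P$ is strongly connected for every allowed policy.

Write $\tilde p$ for the stationary probabilities and $\bar m=\sum_j\tilde p_jm_j$ for the average payoff. The value vector $c$ solves $(I-P)c=m-\bar m$. It is determined up to an added constant. For any column vector $v$, put

$$F_j(v)=(P_j^1-P_j^0)v .$$

Multiplying the equation for $c(q)$ by the stationary probabilities of another policy $q'$ gives

$$\bar m(q')-\bar m(q)=\sum_j\tilde p_j(q')\,(q'_j-q_j)\,F_j(c(q)).\tag{1}$$

## 1.3 Adaptive Plans

A *clipped plan* consists of an interval $[z_-,z_+]$ and two smooth functions $\psi$ and $b$ on it, with $0<\psi<1$, $\psi'>0$ and $b>0$. State $j$ holds a parameter $z_j$ in the interval, and $q_j=\psi(z_j)$. These are the *allowed* policies. Their largest and smallest average payoffs are $m_{\rm best}$ and $m_{\rm worst}$.

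Let $x$ be the cash balance vector and let $\rho$ be the estimate of $\bar m$. When action $a$ produces the transition $j\to j'$, the plan computes

$$\delta=m_j-\rho+x_{j'}-x_j .$$

It adds $\alpha\varepsilon\,b(z_j)(a-q_j)\,\delta$ to $z_j$, and clips the result to $[z_-,z_+]$. We call $\varepsilon$ the *step size* and $\alpha$ the *adaptation rate*.

Logistic $\psi$ with $b=1$ is softmax policy gradient. Logistic $\psi$ with $b=1/(\psi(1-\psi))$ normalizes that gradient by the Fisher information of the state's action distribution. The choice $\psi(z)=z$, $b=1$ is the replicator rule.

There are two versions of the cash change.

* In *Westerdale's version*, $\rho$ is the exact $\bar m$ of the current policy. State $j'$ pays $\varepsilon x_{j'}$ to state $j$ and receives $\varepsilon(m_{j'}-\bar m)$. The latter amount is then removed from the system according to a fixed apportionment. We take the constant total cash to be zero.
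* In the *textbook version* [13], we add $\varepsilon\delta$ to $x_j$ and $\beta\varepsilon\delta$ to $\rho$. Here $\beta$ is any positive constant.

## 1.4 The Deterministic System

As in [14], we average one step over the stationary transitions. Put $g=b\,\psi(1-\psi)$, and let time $\tau$ be the sum of the step sizes. Both versions give

$$\frac{dv_j}{d\tau}=\tilde p_j\big(m_j-\rho+(Pv)_j-v_j\big),\qquad
\frac{dz_j}{d\tau}=\alpha\,\tilde p_j\,g(z_j)\,F_j(v).\tag{2}$$

The second derivative is replaced by zero when it would take $z_j$ out of its interval. In Westerdale's version $\rho=\bar m$. In the textbook version $d\rho/d\tau=\beta(\bar m-\rho)$.

A *position* consists of the cash vector with its mean subtracted, the vector $z$, and, in the textbook version, $\rho$. Open sets of positions are open relative to the constraints on $z$.

The first equation says that $v$ is the exact value vector for the false payoffs

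$$m_j-\frac{1}{\tilde p_j}\frac{dv_j}{d\tau}.\tag{3}$$

Equation (83) of [14] has the same form, with state $j$'s share of a steady cash inflow in place of $dv_j/d\tau$. This observation led to our example.

## 1.5 A Fact about Clipping

Let $f$ be absolutely continuous. An absolutely continuous path $\xi$ in $[0,\ell]$ is *driven by* $f$ if $\dot\xi=\dot f$ almost everywhere, except that $\dot\xi=0$ when $\xi$ is at an endpoint and $\dot f$ points outward. Such a path exists from every starting value. This is the stop operator of hysteresis theory [10]. We write $\operatorname{osc}$ for maximum minus minimum.

**Lemma 1** *Let $\xi$ and $\tilde\xi$ be driven by $f$ and $\tilde f$ on $[s,t]$.*

*(a) We have $|\xi(t)-\tilde\xi(t)|\le|\xi(s)-\tilde\xi(s)|+\operatorname{osc}(f-\tilde f)$.*

*(b) If $f$ rises by more than $\ell$ over a subinterval, then $\xi$ reaches $\ell$ there, and $|\xi(t)-\tilde\xi(t)|\le\operatorname{osc}(f-\tilde f)$. A fall of more than $\ell$ makes $\xi$ reach 0.*

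**Proof:** While $\xi>\tilde\xi$, the first path is above 0 and the second is below $\ell$. So $\xi-\tilde\xi$ grows no faster than $f-\tilde f$. Integrate from the last time the paths agreed, or from $s$. With the symmetric argument, this gives (a).

Below $\ell$ we have $\dot\xi\ge\dot f$, so the rise makes $\xi$ reach $\ell$. A fall is treated the same way. Let $\xi^\circ$ be driven by $f$ from the starting value $\tilde\xi(s)$. By (a), $\xi$ and $\xi^\circ$ agree after they meet. They have met by the time the lower one reaches $\ell$. Now apply (a) to $\xi^\circ$ and $\tilde\xi$. ■

Part (a) and Gronwall's inequality show that solutions of (2) are unique and depend continuously on the data.

# 2 Deterministic Bucket Brigade Adaptation

## 2.1 Slow Enough Adaptation Works

In this subsection $\rho=\bar m$, norms are Euclidean, and a dot means $d/d\tau$. The total cash is constant. We normalize both $v$ and $c$ to have sum zero. Define

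$$\mathcal E(u)=\tfrac12\sum_{j,j'}\tilde p_jP_{jj'}(u_{j'}-u_j)^2,\qquad \Gamma=\max\psi'g .$$

By strong connectivity and compactness, there are positive constants $\mu,J,L$ such that

$$\mathcal E(u)\ge\mu\|u\|^2,\qquad \sum_j\tilde p_j^2F_j(u)^2\le J\,\mathcal E(u),\qquad \|\dot c\|\le L\|\dot q\|.\tag{4}$$

These hold for every $u$ with sum zero and along every path of allowed policies.

**Theorem 1** *For a clipped plan with $\rho=\bar m$, suppose*

$$\alpha<\frac{1}{\Gamma L}\sqrt{\frac{\mu}{J}} .$$

*Then every solution of (2) has $v-c\to0$ and $\bar m\to m_{\rm best}$.*

**Proof:** Put $u=v-c$. Then $\dot v_j=\tilde p_j((Pu)_j-u_j)$, so

$$\tfrac{d}{d\tau}\tfrac12\|u\|^2\le-\mathcal E(u)+L\|u\|\,\|\dot q\|.$$

Whether or not $z_j$ is being clipped, $\tilde p_jF_j(v)\dot q_j\ge\dot q_j^2/(\alpha\Gamma)$. By (1) and (4),

$$\frac{d\bar m}{d\tau}=\sum_j\tilde p_jF_j(v-u)\dot q_j\ge\frac{\|\dot q\|^2}{2\alpha\Gamma}-\frac{\alpha\Gamma J}{2}\mathcal E(u).$$

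So $\Phi=\bar m-\frac12\alpha\Gamma J\|u\|^2$ satisfies

$$\dot\Phi\ge\frac{\|\dot q\|^2}{2\alpha\Gamma}+\frac{\alpha\Gamma J\mu}{2}\|u\|^2-\alpha\Gamma JL\|u\|\,\|\dot q\|.$$

The hypothesis makes this quadratic form positive definite. Hence $\Phi$ increases to a limit, $u$ is bounded, and $\|u\|^2+\|\dot q\|^2$ is integrable. Since $\dot u$ is bounded, $u\to0$. Therefore $\bar m$ converges.

Let $z^\circ$ be a limit point of $z$. There are unit time intervals, going to infinity, on which $z\to z^\circ$ uniformly. If $F_j(c(z^\circ))>0$ and $z_j^\circ<z_+$, then $\dot q_j$ is bounded below by a positive constant on these intervals. That contradicts integrability. Likewise $F_j(c(z^\circ))<0$ forces $z_j^\circ=z_-$. By (1), no allowed policy is better than $z^\circ$. ■

## 2.2 Rings

A *ring* has the integers modulo $N$ as its states, with $N\ge3$. It has a *speed* $\theta\in(0,\frac12]$, and each state has a *leverage* $\sigma_j\in[0,\frac12]$. Action $a$ moves the chain from $j$ to $j+1$ with probability

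$$\theta\big(1-\sigma_j(a-\psi(z_-))\big).$$

Otherwise the chain stays at $j$. So action 1 makes the chain linger. Define the *delay* $d_j\in[0,1]$ by

$$1+d_j=\frac1{1-\sigma_j(\psi(z_j)-\psi(z_-))}.$$

Then $P_{j,j+1}=\theta/(1+d_j)$, and $\tilde p_j$ is proportional to $1+d_j$.

**Corollary 1** *On every ring of speed $\frac12$ with payoffs in $[-1,1]$, Theorem 1 applies whenever $\alpha<1/(6\Gamma N^2)$.*

**Proof:** Write $\nabla u$ for the vector of differences $u_{j+1}-u_j$. If $u$ has sum zero, then $\|\nabla u\|\ge2\sin(\pi/N)\|u\|\ge4\|u\|/N$. Also

$$\mathcal E(u)\ge\frac{\|\nabla u\|^2}{8N},\qquad \sum_j\tilde p_j^2F_j(u)^2\le\frac{\|\nabla u\|^2}{4N^2}.$$

So we may take $\mu=2/N^3$ and $J=2/N$. Next,

$$c_j-c_{j+1}=2(1+d_j)(m_j-\bar m),\qquad \|\dot d\|\le2\|\dot q\|,\qquad \Big|\frac{d\bar m}{d\tau}\Big|\le\frac{2\|\dot d\|}{\sqrt N}.$$

Thus $\|\nabla\dot c\|\le24\|\dot q\|$, and we may take $L=6N$. ■

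We now remove $\alpha$ and $\theta$ from the equations. Introduce a new time $t$ by $dt=\theta\,d\tau/\sum_j(1+d_j)$. Multiply cash by $\alpha$, and multiply payoffs and $\rho$ by $\alpha/\theta$. From here on a dot means $d/dt$. In these units, (2) is

$$\dot v_j=v_{j+1}-v_j+(1+d_j)(m_j-\rho),\qquad \dot z_j=\sigma_j(1+d_j)g(z_j)(v_j-v_{j+1}).\tag{5}$$

When $\sigma_j>0$, replace $z_j$ by

$$\xi_j=\int_{z_-}^{z_j}\frac{dz}{\sigma_j(1+d_j(z))g(z)} .$$

Then $\dot\xi_j=v_j-v_{j+1}$, apart from clipping. For leverage $\sigma$, write $[0,\ell_\sigma]$ for the range of $\xi$, and write $d=\varphi_\sigma(\xi)$. We have $\varphi_\sigma'=\sigma^2(1+d)^3\psi'g$ and $z-z_-=O(\sigma\xi)$. Put $k_0=\psi'(z_-)g(z_-)$. Then

$$\varphi_\sigma(\xi)=k_0\sigma^2\xi+O(\sigma^3\xi^2),\qquad 0\le\varphi_\sigma\le2\sigma,\qquad \ell_\sigma\to\infty\ \text{ as }\ \sigma\to0.\tag{6}$$

Our payoffs will sum to zero. Let $c^0$ be the vector with sum zero and $c^0_j-c^0_{j+1}=m_j$. The *wave* $h$ is $v-c^0$ with its mean subtracted. Put $S_j=(m_j-\rho)d_j$, and let $\bar S$ be the mean of the $S_j$. Then

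$$\dot h_j=h_{j+1}-h_j+S_j-\bar S,\tag{7}$$

and

$$\xi_j\ \text{ is driven by }\ -h_j+\int(m_j+S_j-\bar S)\,dt.\tag{8}$$

## 2.3 Selecting $K$, $\eta$, $r$, and $N$

Write $\ell=\ell_{1/2}$ and $\varphi=\varphi_{1/2}$. For $R\ge\ell/2$, the periodic path in $[0,\ell]$ driven by $-2R\cos\chi$ is

$$\Xi(R,\chi)=\begin{cases}\min\big(\ell,\ 2R(1-\cos\chi)\big)&0\le\chi\le\pi,\\ \max\big(0,\ \ell-2R(1+\cos\chi)\big)&\pi\le\chi\le2\pi.\end{cases}$$

Define

$$W(R)=\frac1{2\pi}\int_0^{2\pi}\varphi(\Xi(R,\chi))\,e^{-\mathrm i\chi}\,d\chi,\qquad G(R)=-\operatorname{Re}W(R).$$

The function $W$ is Lipschitz and $|W|\le1$. On each half period, $\cos\chi$ has mean zero, and $\varphi(\Xi)$ is a nonconstant, nonincreasing function of $\cos\chi$. Therefore $G(R)>0$. We define

$$K=\frac{3\ell}{\min_{\ell\le R\le2\ell}G(R)} .$$

So $K\ge3\ell$, and $K$ depends only on the plan.

We select three more numbers, in this order:

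1. a small $\eta>0$;
2. a large integer $r\ge\eta^{-2}$, from which we define $\sigma=r^{-2}$, $Q=r^3$ and $M=r^4$;
3. a large multiple $N$ of $M$.

Each must be small or large enough in terms of the plan and the earlier selections. Throughout section 2, constants in $O(\cdot)$ depend **only on the plan**. The symbol $o(1)$ means a quantity that tends to zero as $N\to\infty$ with $\eta$ and $r$ fixed, uniformly over the solutions considered.

Put

$$\nu=1-\cos(2\pi/N),\qquad\omega=\sin(2\pi/N).$$

These have orders $N^{-2}$ and $N^{-1}$. We call $T=\nu t$ *slow time*. Our ring repeats the following block.

| $j$ modulo $M$ | name | leverage | payoff |
|---|---|---|---|
| 1 | gentle | $\sigma$ | $-(1-\eta)M\nu/(k_0\sigma^2)$ |
| 2 | swinging | $1/2$ | $M\nu(-Q-K\eta/2)$ |
| 3 | swinging | $1/2$ | $M\nu(Q-K\eta/2)$ |
| 0 | balancing | 0 | minus the sum of the three above |
| other | plain | 0 | 0 |

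For every allowed policy, $\bar m=\sum_jm_jd_j/(N+\sum_jd_j)$. The gentle states contribute $O(r^2\nu)$ to this. Hence

$$\bar m=Q\nu\Big(\frac MN\sum_{j\equiv2}(d_{j+1}-d_j)+O(1/r)\Big).\tag{9}$$

In particular, $|\bar m|\le2Q\nu$.

Until subsection 2.8, we let $\rho$ be **any** measurable function of time with $|\rho|\le3Q\nu$. The table and (6) then give

$$\frac1N\sum_j|S_j|\le3Q\nu.\tag{10}$$

## 2.4 The Box

For $-N/2<k\le N/2$, write $\hat h_k=\frac1N\sum_jh_je^{-2\pi\mathrm ijk/N}$, and define $\hat S_k$ in the same way. By (7), for $k\ne0$,

$$\tfrac{d}{dt}\hat h_k=\lambda_k\hat h_k+\hat S_k,\qquad\lambda_k=e^{2\pi\mathrm ik/N}-1.\tag{11}$$

We have $\lambda_1=-\nu+\mathrm i\omega$. For $|k|\ge2$,

$$-\operatorname{Re}\lambda_k=\nu\,\frac{\sin^2(\pi k/N)}{\sin^2(\pi/N)}\ge\frac{4k^2}{\pi^2}\,\nu\ge\Big(1+\frac{k^2}7\Big)\nu.\tag{12}$$

Define

$$A=\hat h_1e^{-\mathrm i\omega t},\qquad H=\max_{|k|\ge2}|k|^{3/2}|\hat h_k|,\qquad y_j=\xi_j+h_j\quad(j\text{ gentle}).$$

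The *box* $\mathcal B$ is the compact set of pairs $(h,z)$ with

$$\ell\le|A|\le2K,\qquad H\le20K\eta,\qquad y_j\le8K\ \text{ for every gentle }j.$$

We start a solution in $\mathcal B$ and follow it for two units of slow time, or until the following condition is about to fail.

> **Working Condition:** $\quad\ell/2\le|A|\le3K\quad$ and $\quad H\le30K\eta$.

Lemmas 2, 3 and 4 refer to this stretch of time. Put $\chi_j=2\pi j/N+\arg\hat h_1$. Summing the Fourier series under the Working Condition gives

$$h_j=2|A|\cos\chi_j+O(\eta),\qquad|h_j|\le7K,\qquad h_{j+1}-h_j=O(N^{-1/2}).\tag{13}$$

## 2.5 The Gentle States

**Lemma 2** *At a gentle state, $|y_j|\le8K$, and $y_j\le7K$ when $T\ge1$. The total variation of $y_j$ is bounded independently of $N$. Moreover,*

$$S_j/M=(1-\eta)\nu(h_j-y_j)+O(\nu/r).$$

**Proof:** Apart from clipping, (8) gives $\dot y_j=m_j+S_j-\bar S$. The payoff $m_j$ is negative and has order $r^8\nu$. By (6) and (10), this derivative lies between $2m_j$ and $m_j/2$.

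When $y_j>7K$, (13) gives $\xi_j>0$, so clipping cannot increase $\dot y_j$. Hence

$$-7K\le y_j(t)\le\max\big(7K,\ y_j(0)+m_jt/2\big).$$

This proves the two bounds. It also gives $\xi_j\le15K<\ell_\sigma$. So the upper clip never acts, and $\dot y_j\ge2m_j$. The total decrease of $y_j$ is therefore at most $4|m_j|/\nu=O(r^8)$. Since $y_j$ is bounded, its total variation is $O(r^8)$.

Finally, (6) gives $d_j=k_0\sigma^2(y_j-h_j)+O(\sigma^3)$. Multiply by $(m_j-\rho)/M$. ■

## 2.6 The Swinging States

Put $t_0=4\pi/\omega$. In slow time this is $o(1)$.

**Lemma 3** *Let $t\ge t_0$ and $j\equiv2\pmod M$. Then at time $t$,*

$$\xi_{j+1}=\xi_j+o(1),\qquad \xi_j=\Xi(|A|,\chi_j)+O(\eta).$$

*Also, $\xi_j$ reaches both 0 and $\ell$ during $[t-t_0,t]$.*

**Proof:** For both swinging states the integrand in (8) is $O(MQ\nu)$. Its integral over the window is therefore $o(1)$. By (10) and (11), $|\dot A|=O(Q\nu)$, so $A$ changes by $o(1)$ over the window.

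By (13), the driver of $\xi_j$ at time $s$ in the window is, up to an added constant,

$$-2|A(t)|\cos\big(\chi_j(t)-\omega(t-s)\big)+O(\eta).$$

It both rises and falls by at least $2\ell-O(\eta)$, which exceeds $\ell$. Also by (13), it is within $o(1)$ of the driver of $\xi_{j+1}$. Lemma 1(b) now gives all three statements. ■

## 2.7 The Wave Stays in the Box

**Lemma 4** *Put $R=|A(0)|$. At slow time $T$,*

$$H(T)\le e^{-T/2}H(0)+6K\eta,\tag{14}$$

$$|A(T)|=R+\eta T\big(KG(R)-R\big)+O(\eta^2).\tag{15}$$

**Proof:** By (10), (11) and (12), every $|k|\ge2$ satisfies

$$|k|^{3/2}|\hat h_k(T)|\le e^{-T/2}H(0)+21Q|k|^{-1/2}.$$

This is enough for (14) when $|k|>k_1$, where $k_1=(4Q/(K\eta))^2$. The number $k_1$ does not depend on $N$.

Now take $1\le|k|\le k_1$, and define

$$Y_k=\frac MN\sum_{j\equiv1}y_je^{-2\pi\mathrm ijk/N},\qquad Z_k=\frac MN\sum_{j\equiv2}d_je^{-2\pi\mathrm ijk/N}.$$

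Within a block, $h_je^{-2\pi\mathrm ijk/N}$ varies by $o(1)$. So by Lemma 2 the gentle states contribute

$$(1-\eta)\nu(\hat h_k-Y_k)+O(\nu/r)$$

to $\hat S_k$. Here and below, we absorb $o(1)$ into $O(1/r)$ by taking $N$ large.

For $t\ge t_0$, Lemma 3 shows that the parts $\pm QM\nu$ of the swinging payoffs contribute $o(1)\nu$ in total. The term $-\rho d_j$ at the swinging states contributes $O(Q\nu/M)=O(\nu/r)$. What remains is $-K\eta\nu Z_k+o(1)\nu$. Therefore

$$\tfrac{d}{dt}\hat h_k=\Lambda_k\hat h_k-(1-\eta)\nu Y_k-K\eta\nu Z_k+O(\nu/r),\qquad\Lambda_k=\lambda_k+(1-\eta)\nu.\tag{16}$$

Before time $t_0$ there is an extra term $O(Q\nu)$. Since $\operatorname{Re}\Lambda_k\le0$, its effect on $\hat h_k$ is $o(1)$.

The effect of $Y_k$ is also $o(1)$. We have $|\Lambda_k|\ge\omega$ once $N\ge4k_1$, so integration by parts and Lemma 2 give

$$\Big|\nu\int_0^te^{\Lambda_k(t-s)}Y_k(s)\,ds\Big|\le\frac\nu\omega\big(2\sup|Y_k|+\text{total variation of }Y_k\big)=o(1).\tag{17}$$

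For $2\le|k|\le k_1$ we have $-\operatorname{Re}\Lambda_k\ge\nu k^2/7$ and $|Z_k|\le1$. So

$$|\hat h_k(T)|\le e^{-T/2}|\hat h_k(0)|+\frac{7\,(K\eta+O(1/r))}{k^2}+o(1).$$

Since $7/\sqrt2<5$, this completes (14).

For $k=1$, the phases $\chi_j$ with $j\equiv2$ are equally spaced around the circle. Lemma 3 makes $Z_1$ a Riemann sum for $W$. That is, for $t\ge t_0$,

$$Z_1=e^{\mathrm i\arg\hat h_1}\,W(|A|)+O(\eta).$$

Multiply (16) by $e^{-\mathrm i\omega t}$ and integrate. Use (17) with $\mathrm i\omega$ in place of $\Lambda_k$, and recall that $1/r\le\eta^2$. We obtain

$$A(T)=A(0)-\eta\int_0^T\Big(A+K\,W(|A|)\frac A{|A|}\Big)\,dT'+O(\eta^2).$$

In particular $A(T)=A(0)+O(\eta)$. The integrand is Lipschitz in $A$, so replacing $A$ by $A(0)$ in it costs $O(\eta^2)$. Taking the modulus gives (15). ■

Let $\mathcal B'$ be the set defined by

$$(1+\eta/2)\ell\le|A|\le(2-\eta/4)K,\qquad H\le19K\eta,\qquad y_j\le7K\ \text{ for every gentle }j.$$

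It is a compact subset of the interior of $\mathcal B$.

**Lemma 5** *A solution that starts in $\mathcal B$ satisfies the Working Condition for as long as $|\rho|\le3Q\nu$. During that time it lies in $\mathcal B'$ whenever $T\ge1$.*

**Proof:** By Lemma 4, $H\le26K\eta$, and $|A|$ is within $O(\eta)$ of $[\ell,2K]$. So the Working Condition cannot be about to fail at any $T\le2$.

Let $1\le T\le2$. Lemma 2 gives the bound on $y_j$. Inequality (14) gives the bound on $H$, since $20e^{-1/2}+6<19$.

If $R\le2\ell$, our choice of $K$ gives $KG(R)-R\ge\ell$, and (15) gives the lower bound on $|A|$. If $R>2\ell$, that bound holds because $|A|$ moves by only $O(\eta)$.

If $R\ge3K/2$, then $KG(R)-R\le-K/2$, and (15) gives the upper bound. If $R<3K/2$, that bound again holds because $|A|$ moves by only $O(\eta)$.

Now restart the argument at $T=1,2,3,\dots$ ■

## 2.8 What the Wave Costs

Put $d^*=\varphi(\ell)$, a positive number that depends only on the plan. The delays at the swinging states can be set independently anywhere in $[0,d^*]$. So (9) gives

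$$m_{\rm best}=Q\nu\,(d^*+O(1/r)),\qquad m_{\rm worst}=Q\nu\,(-d^*+O(1/r)).\tag{18}$$

By Lemma 3, the wave makes the two swinging states of a block act alike. So for $T\ge1$, equation (9) gives

$$\bar m=Q\nu\cdot O(1/r).\tag{19}$$

It remains to check our assumption about $\rho$. In Westerdale's version, $|\rho|=|\bar m|\le2Q\nu$. In the textbook version, we add the condition $|\rho|\le3Q\nu$ to the definition of the box. The equation $d\rho/d\tau=\beta(\bar m-\rho)$ then gives $|\rho|\le(2+e^{-\beta\tau})Q\nu$.

The interior of the box contains positions with the best policy. The average $\bar m$ is a mean of the payoffs with weights $1+d_j$, and a gentle payoff is always below that mean. So the best policy has $\xi_j=0$ at the gentle states. Combine it with $h_j=4\ell\cos(2\pi j/N)$ and, in the textbook version, $\rho=0$.

**Recap:** We selected $\eta$, then $r$, then $N$. By increasing $r$, we can make (19) as small a fraction of the gap (18) as we please. The payoffs in the table have modulus at most $C/N^2$, where $C$ depends on the plan, $\eta$ and $r$.

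To return to the original units, we multiply the payoffs by $\theta/\alpha$. If $\theta=\min(\frac12,\alpha N^2/C)$, they then lie in $[-1,1]$. The gap becomes at least $(\theta/\alpha)Q\nu d^*$, and $\nu\ge8/N^2$. So we have proved the following.

**Theorem 2** *Let a clipped plan and a number $\kappa>0$ be given. There are positive integers $M,N_0$ and positive numbers $C,c_0$ with this property. For every multiple $N\ge N_0$ of $M$ and every $\alpha>0$, there is an $N$-state ring of speed $\min(\frac12,\alpha N^2/C)$, with payoffs in $[-1,1]$ and*

$$m_{\rm best}-m_{\rm worst}\ge c_0\min\Big(1,\frac1{\alpha N^2}\Big),$$

*on which either version of (2) fails as follows. There is a nonempty open set of starting positions, including some with the best policy, from which*

1. *the parameter $z_2$ reaches both $z_-$ and $z_+$ at arbitrarily late times, and*
2. *at all sufficiently late times,*

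$$\bar m\le m_{\rm worst}+\big(\tfrac12+\kappa\big)\big(m_{\rm best}-m_{\rm worst}\big).\tag{20}$$

We may fix $N$ and let $\alpha\to0$. The number of states then stays fixed, and the gap stays bounded away from zero.

Or we may keep the speed at $\frac12$, with $\rho=\bar m$ and payoffs in $[-1,1]$. For the values of $N$ in the theorem, every ring is solved if $\alpha<1/(6\Gamma N^2)$, and some ring fails if $\alpha\ge C/(2N^2)$. So the order $N^{-2}$ is exact.

## 2.9 Why Does the Wave Survive?

This subsection is informal, and no proof depends on it.

The bucket brigade passes cash backward around the ring. It spreads cash out slowly, so a long wave makes about $N$ circuits before it fades. While the cash of a state is falling, (3) makes that state look better than it is. Adaptation learns to linger there, and has learned this best by the time the trough arrives. If lingering is really costly, the state loses extra cash just at the trough. So the wave deepens.

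The gentle states use this effect to cancel nearly all the damping of the longest wave. Shorter waves remain well damped, so the wave is nearly a sinusoid. The small imbalance in the swinging payoffs supplies the rest of the push. That push is bounded, so the wave cannot grow indefinitely. The large opposite payoffs of the swinging states hardly affect the wave, but they account for almost all of the loss.

# 3 Probabilistic Bucket Brigade Adaptation

Fix the plan, the rate, the version, and the ring of Theorem 2. Constants in this section may depend on all of them. We return to the algorithm of subsection 1.3, with deterministic nonincreasing step sizes $\varepsilon_n$ such that $\sum\varepsilon_n=\infty$. Write $X_n$ for the position and $j_n$ for the chain state.

Put $\tau_0=2N/(\theta\nu)$. A unit of slow time takes at most $\tau_0$ units of $\tau$. An *era* runs from a given step until the sum of the step sizes first reaches $3\tau_0$. Let $V$ be the sum of the squared step sizes in the era.

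**Lemma 6** *Given $\Delta>0$, there are positive $C_1,c_1$ with the following property. Suppose an era starts in the box. Then, with conditional probability at least $1-C_1e^{-c_1/V}$, the position stays within $\Delta$ of the deterministic solution with the same start, throughout the era.*

**Proof:** We use the standard Poisson equation method [4]. We may assume $\Delta\le1$ and, by enlarging $C_1$, that $V$ is small. Stop the process when it is at distance 1 from the deterministic solution. All positions considered then lie in a fixed bounded set.

Before clipping, the change of position is $\varepsilon_nD_n$, with $D_n$ bounded. Let $D(X,j)$ be its conditional mean, given position $X$ and state $j$. The stationary average $\bar D(X)$ is the unclipped deterministic velocity. By strong connectivity and compactness,

$$U-PU=D-\bar D$$

has a bounded solution $U(X,j)$ that is Lipschitz in $X$. So

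$$\begin{aligned}D_n-\bar D(X_n)={}&\big[D_n-D(X_n,j_n)+U(X_n,j_{n+1})-(PU)(X_n,j_n)\big]\\&+U(X_n,j_n)-U(X_n,j_{n+1}).\end{aligned}$$

Multiply by $\varepsilon_n$ and sum over any initial part of the era. The step sizes are nonincreasing, and $X_{n+1}-X_n=O(\varepsilon_n)$. So summation by parts shows that the second line contributes $O(\sqrt V+V)$.

The brackets are bounded martingale differences. Given $\Delta'>0$, Azuma's maximal inequality bounds all their weighted partial sums by $\Delta'$, except with probability at most $C_1e^{-c_1/V}$.

At the step times, each coordinate of $z$ is the path driven by the linear interpolation of its summed unclipped increments. Lemma 1(a) and Gronwall's inequality now bound the distance from the deterministic solution by a constant times $\Delta'+\sqrt V$. Choose $\Delta'$ small enough. ■

Start an era at step 0. Start another whenever the step sizes since the last start have summed to at least $\tau_0$. When the steps are small, each step lies in at most four eras. Every step after time $\tau_0$ lies in some era that began at least $\tau_0$ earlier.

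From time $\tau_0$ on, a deterministic solution started in the box lies in a fixed compact subset of its interior and satisfies (20). Its $z_2$ reaches both endpoints during $[\tau_0,3\tau_0]$. So for small $\Delta$, if an era starts in the box and satisfies the conclusion of Lemma 6, the next era starts in the box too.

We add the failure probabilities of the successive eras. For square summable steps we use $e^{-c_1/V}\le V/c_1$. For a constant step we use $V=O(\varepsilon)$. This gives the following.

**Theorem 3** *Run either version of the probabilistic algorithm on the ring of Theorem 2. Start at any position in the box and at any chain state. There are positive constants $C_2,c_2$, independent of the step sizes, such that the following hold.*

1. *Suppose the step sizes are nonincreasing and $\sum\varepsilon_n=\infty$. With probability at least $1-C_2\sum\varepsilon_n^2$, the policy does not converge, and it satisfies (20), with $2\kappa$ in place of $\kappa$, at all sufficiently late steps.*
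2. *Suppose the step size is a small enough constant $\varepsilon$. With probability at least $1-e^{-c_2/\varepsilon}$, the same payoff bound holds at every step between $\tau_0/\varepsilon$ and $e^{c_2/\varepsilon}$.*

So decreasing the step size, with $\alpha$ fixed, makes the guarantee of failure stronger.

# 4 Extensions

## 4.1 Does Discounting Help?

The usual discounted algorithm has no separate $\rho$. It uses $\delta=m_j+\gamma x_{j'}-x_j$, both for the cash and for the plan.

**Corollary 2** *Fix a ring from Theorem 2. For every discount $\gamma<1$ close enough to 1, Theorem 3 holds for the discounted algorithm. Here the coordinate $\rho$ of a position is $1-\gamma$ times the mean cash balance.*

**Proof:** Let $u$ be the cash vector with its mean subtracted. Then

$$\delta=m_j-\rho+u_{j'}-u_j-(1-\gamma)u_{j'}.$$

So on bounded sets the deterministic equations for $(h,z)$ change by $O(1-\gamma)$, and

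$$\frac{d\rho}{d\tau}=\frac{1-\gamma}N\big(\bar m-\rho+O(1-\gamma)\big).$$

This last equation moves $\rho$ strictly inside its bounds. Lemma 5 allows any function $\rho$ within those bounds. Compare the discounted solution with the undiscounted solution driven by the same function $\rho$. They differ by $O(1-\gamma)$ over an era. For $\gamma$ near 1 this is less than $\Delta/2$, and the argument of section 3 applies. ■

## 4.2 Can We Replace Clipping by an Entropy Bonus?

Another way to keep both actions in use is to pull each parameter toward a central value. Let $z$ range over the real line, with smooth $\psi$ and $g$ satisfying $0<\psi<1$, $\psi'>0$ and $g>0$. Replace the plan's equation by

$$\frac{dz_j}{d\tau}=\alpha\,\tilde p_j\,g(z_j)\big(F_j-f(z_j)\big).$$

The *pull* $f$ is smooth, has $f'>0$, and takes every real value. Softmax policy gradient with an entropy bonus of weight $\zeta$ has $g=\psi'$ and $f(z)=\zeta z$. The bonus affects the plan only, and is not paid in cash.

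For symmetry, we now attach payoffs to transitions. There are $N\ge3$ states in a circle. Action 0 moves on. Action 1 moves on with probability $\frac12$, and otherwise stays. Moving pays 1 and staying pays 0. The advantage of action 1, including the immediate payoff, is $F_j=-\frac12(1+v_{j+1}-v_j)$.

Put $u(z)=1/(1-\psi(z)/2)$ and $dt=d\tau/\sum_ju(z_j)$. The deterministic system is

$$\dot v_j=1+v_{j+1}-v_j-\rho\,u(z_j),\qquad \dot z_j=\alpha\,u(z_j)g(z_j)\big(F_j-f(z_j)\big).$$

At a rest point, $\rho=\bar m>0$ and $f(z_j)+\frac12\rho\,u(z_j)=0$. The left side increases strictly with $z_j$, so all the $z_j$ agree. It follows that $v$ is constant and $f(z_j)=-\frac12$. So there is exactly one rest position. At that position put

$$B=\tfrac12g\,u',\qquad E=u\,g\,f'.$$

Both are positive and independent of $N$ and $\alpha$.

**Theorem 4** *For this deterministic system, with either treatment of $\rho$, put*

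$$\Omega=\alpha^2E^2-2\alpha B+\Big(1-\cos\frac{2\pi}N\Big)\big(2+2\alpha E+\alpha B\big).$$

*If $\Omega>0$, the rest position is locally exponentially stable. If $\Omega<0$, it is unstable, and the starting positions from which the system converges have measure zero.*

*For large $N$, we have $\Omega<0$ exactly when $\alpha_-<\alpha<\alpha_+$, where*

$$\alpha_-\sim\frac{2\pi^2}{BN^2},\qquad\alpha_+\to\frac{2B}{E^2}.$$

**Proof:** Linearize and take Fourier coefficients. The constant part of $z$ decays at rate $\alpha E$. The perturbation of $\rho$ follows it and does not affect the other coefficients. For $k\ne0$, the two eigenvalues $s$ satisfy

$$(s-\lambda_k)(s+\alpha E)=\alpha B\lambda_k .$$

If $s_1,s_2$ are the roots of $s^2+(a_1+\mathrm ib_1)s+(a_2+\mathrm ib_2)$, then expanding the coefficients gives

$$a_1^2a_2+a_1b_1b_2-b_2^2=\operatorname{Re}s_1\,\operatorname{Re}s_2\,\big(a_1^2+(\operatorname{Im}s_1-\operatorname{Im}s_2)^2\big).$$

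Write $\lambda_k=-\nu_k+\mathrm i\omega_k$, so that $\omega_k^2=\nu_k(2-\nu_k)$. In our case

$$a_1=\alpha E+\nu_k,\quad b_1=-\omega_k,\quad a_2=\alpha(E+B)\nu_k,\quad b_2=-\alpha(E+B)\omega_k.$$

The left side of the identity becomes

$$\alpha(E+B)\nu_k\big[\alpha^2E^2-2\alpha B+\nu_k(2+2\alpha E+\alpha B)\big].$$

Since $a_1>0$, both roots have negative real part when the bracket is positive. One has positive real part when the bracket is negative. The bracket is smallest for $k=\pm1$, where it equals $\Omega$.

Suppose $\Omega<0$. By the center-stable manifold theorem [12], a solution that stays near the rest position lies on a local manifold of positive codimension. A convergent solution must converge to that position. So its start lies in a countable union of preimages of this manifold under the flow. These preimages have measure zero.

Finally, $\Omega$ is a quadratic in $\alpha$, and $\alpha_\pm$ are its roots. ■

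For softmax with entropy weight $\zeta$, the limiting upper endpoint is $1/(2\zeta^2)$. For a concrete case take $\zeta=\frac12$ and $\alpha=1$. Then $z=-1$ at rest, $B=E^2\approx0.0129$, and $\Omega<0$ for $N=60$.

The calculation has the same form as the classical one for spontaneous traffic jams on a circular road [3].

# 5 What Have We Found?

Accurate value estimates for every fixed policy do not guarantee successful adaptation, even with a table of values and on-policy sampling. For clipped plans, adaptation succeeds when it is slow enough for the chain at hand. Otherwise it can maintain the very error that misleads it. So some restriction on the step size ratio, depending on the chain, is necessary for global convergence.

Theorem 2 concerns an open set of starts, and we make no claim about the other starts. We have not tried to keep its rings small. Theorem 4 gives small examples and covers almost every start, but it is a statement about the deterministic system only.

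Our main construction needs the lower clip. Without it, the quantities $y_j$ of Lemma 2 would keep falling, and the gentle states would stop sustaining the wave. We leave open whether tabular softmax adaptation with neither a clip nor a pull converges at every rate.
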